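# NESTING LOCAL COMMUNICATION AND LOCAL UPDATES: NEAR-OPTIMAL NONCONVEX RATES ON EVERY SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GASLoC combines local steps, outer momentum and peer exchanges, but in its convergence bound the local steps serve only to reduce noise. We propose **NEST**, which nests momentum loops at all dyadic time scales. Slow loops use large batches gathered from many workers, and fast loops use small batches gathered nearby. We determine the best attainable gradient norm, up to logarithmic factors, for every schedule of computations and messages and every concave modulus of continuity of the Hessian. The smooth objectives considered for GASLoC are a special case. The upper bound needs neither a coordinator nor knowledge of the schedule, while the lower bound holds for all zero-respecting methods, even those that know the schedule. On a fixed graph with unequal local step counts, the result is an explicit formula. With a Lipschitz Hessian, the round complexity on a large $D$-dimensional torus is $\tilde\Theta(\varepsilon^{-\max\{7/4,\,3/2+2/(D+1)\}})$.

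## 1 INTRODUCTION

Workers that train a common model can save communication by taking several local steps and by talking to few peers. GASLoC (Cagnasso et al., 2026) does both, and lets worker $i$ take its own number $H_i$ of steps per round. Consider an $L$-smooth objective with initial gap $\Delta$ and gradient variance $\sigma^2$. After tuning, Proposition 2 of that paper asserts that the mean squared gradient norm falls below $\varepsilon^2$ within

$$O\Big(\frac{\rho L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}\cdot\frac1{n^2}\sum_{i=1}^n\frac1{H_i}\Big)\tag{1}$$

rounds. Here $\rho=\sqrt\chi$ for accelerated gossip with inverse spectral gap $\chi$, and $\rho=O(1)$ for random peers.

The first term of (1) does not decrease with local work, and the second is sensitive to the slowest worker. The bound also ignores regularity of the Hessian and does not cover link failures or changing speeds. This paper addresses these points with a different update in the same oracle model.

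- **Every schedule.** Our main result, Proposition 2, gives a combinatorial condition that decides, up to logarithmic factors, whether a schedule allows accuracy $\varepsilon$. Links may be directed, delayed or unreliable, and speeds may vary over time. One leaderless method succeeds whenever the condition holds.
- **The schemes of GASLoC.** Proposition 3 replaces $n^{-2}\sum_i1/H_i$ by $1/\sum_iH_i$, and replaces $L$ by effective smoothness constants. With a Lipschitz Hessian, the network term decreases with local work and grows as $\chi^{7/16}$ instead of $\chi^{1/2}$.
- **Every fixed graph.** Proposition 4 gives the round complexity for arbitrary $H_i$, up to logarithmic factors. Its optimal method uses neighborhoods of many sizes, between the single worker and the whole network.

## 2 RELATED WORK

**Decentralized optimization.** Koloskova et al. (2020) analyze gossip with local steps, and Takezawa et al. (2026) refine the dependence of decentralized SGD on the spectrum. Accelerated methods obtain a network term of order $\sqrt\chi L\Delta/\varepsilon^2$, up to logarithms (Yuan et al., 2022; Huang & Pu, 2025). The closest result is that of Tyurin & Richtárik (2024), who determine the time complexity on static networks up to a factor $\log n$ when only the gradient is Lipschitz. Their method uses a single batch size. For that function class, Proposition 4 reduces to their rate. Our schedules are the oracle graphs of Woodworth et al. (2018).

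**Local updates.** A Lipschitz Hessian is known to help local methods under global averaging (Yuan & Ma, 2020; Glasgow et al., 2022). Woodworth et al. (2021) give a lower bound for the convex case, and Bullins et al. (2021) use local steps to solve quadratic models. Variance-reduced methods such as that of Patel et al. (2022) evaluate one sample at two points. This is a stronger oracle than the one used by GASLoC and here.

**Nonconvex acceleration.** We use the online-to-nonconvex conversion of Cutkosky et al. (2023). Jiang et al. (2024) add curvature-based predictions to it, and Patitucci et al. (2025) obtain the sequential rate $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$. Adil et al. (2025) trade gradients against approximate Hessians. Querying far from the iterate to suppress noise appears in Cutkosky & Mehta (2020). Evaluating expensive forces less often than cheap ones is the idea behind multiple time stepping (Tuckerman et al., 1992) and gradient sliding (Lan, 2016). Our addition is a recursion whose errors add across levels instead of multiplying.

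**Lower bounds.** Our instance uses a chain in the style of Carmon et al. (2021), the Bernoulli oracle of Arjevani et al. (2023), and saturating links as in Woodworth et al. (2021). Zhou (2026) proved the deterministic $\varepsilon^{-7/4}$ bound by inserting blocks between the nonconvex terms. We interleave links of all strengths, so that a method must repeatedly collect batches of every size in a prescribed order.

## 3 METHOD AND BACKGROUND

**Notation.** There are $n\ge2$ workers, and $c,C>0$ denote universal constants. The objective $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, with $f(0)-\inf f\le\Delta$. Each oracle call uses a fresh sample and returns an unbiased gradient estimate with variance at most $\sigma^2$. The sampled losses need not be smooth.

**Effective smoothness.** A concave nondecreasing function $\omega:(0,\infty)\to(0,2L]$ is a *modulus* of $f$ if every $x$ admits a symmetric matrix $A_x$ with $\|A_x\|\le L$ and

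$$\|\nabla f(x+v)-\nabla f(x)-A_xv\|\le\omega(\|v\|)\,\|v\|\qquad(v\ne0).\tag{2}$$

Every $L$-smooth function has the modulus $\omega\equiv L$, with $A_x=0$. If the Hessian is $M$-Lipschitz, one can take $\omega(s)=\min\{Ms,2L\}$.

For $a>0$, let $s_a$ solve $s\,\omega(s)=a$, and put $L_a=\omega(s_a)$. The two examples give $L_a=L$ and $L_a=\min\{\sqrt{Ma},2L\}$. In general, $L_a$ is continuous and nondecreasing in $a$, and

$$L_{\theta a}\le\theta L_a\quad(\theta\ge1),\qquad\omega(t)\ge L_a\min\{1,t/s_a\}.\tag{3}$$

**NEST.** The parameters are a number of phases $T$, a radius $r$, a depth $\ell\ge1$, and accuracies $a_0,\dots,a_{\ell-1}$. A *request* $G_k(y)$ returns a fresh estimate of $\nabla f(y)$ with conditional mean squared error at most $a_k^2$. During a phase that starts at $x$, a *probe* of a vector $z$ makes two requests:

$$\mathcal A_k(z)=\frac{\|z\|}{2s}\Big[G_k\Big(x+\frac{sz}{\|z\|}\Big)-G_k\Big(x-\frac{sz}{\|z\|}\Big)\Big],\qquad s=s_{a_k}.$$

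For $z=0$ it makes two dummy requests at $x$ and returns $0$. By (2) and Minkowski's inequality, conditionally on the past,

$$\mathbb E\|\mathcal A_k(z)-A_xz\|^2\le\lambda_k^2\|z\|^2,\qquad\lambda_k=2L_{a_k}.\tag{4}$$

Let $\Pi$ be the projection onto the ball of radius $r$ around the origin. Put $\lambda_\ell=L$ and

$$S=\sum_{k=0}^\ell4^{-k}\lambda_k,\qquad\kappa_k=3\sum_{j=0}^k\big(\tfrac34\big)^{k-j}4^{-j}\lambda_j,\qquad\frac1{\eta_k}=6\sum_{j=k}^\ell\kappa_j.$$

A call $\mathrm{Block}(k,p,g,g')$ advances for time $2^{-k}$ from momentum $p$, given the predicted gradient $g+tg'$ at time $t$. Its second half starts from a corrected momentum and prediction.

> **Algorithm 1: NEST**
>
> Set $x_0=0$. For $t=0,\dots,T-1$:
> 1. $g_t\leftarrow G_0(x_t)$ and $(u,w)\leftarrow\mathrm{Block}(0,0,g_t,0)$.
> 2. $x_{t+1}\leftarrow x_t+u$, $\ y_t\leftarrow x_t+w$, and $\hat g_t\leftarrow G_0(y_t)$.
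>
> Output $\hat x=y_t$, with $t$ uniform among the $\lceil T/2\rceil$ indices of smallest $\|\hat g_t\|$.
>
> **$\mathrm{Block}(\ell,p,g,g')$**, with $h=2^{-\ell}$:
> 1. $z\leftarrow\Pi\big(p-\eta_\ell(hg+\frac{h^2}2g')\big)-p$. Return $(z,z/2)$.
>
> **$\mathrm{Block}(k,p,g,g')$ for $k<\ell$**, with $h=2^{-k-1}$:
> 1. $(u_1,w_1)\leftarrow\mathrm{Block}(k+1,p,g,g')$.
> 2. $I\leftarrow hg+\frac{h^2}2g'+h^2\mathcal A_k(w_1)$ and $z\leftarrow\Pi(p-\eta_kI)-p$.
> 3. $(u_2,w_2)\leftarrow\mathrm{Block}\big(k+1,\ p+z,\ g+hg'+h\mathcal A_k(u_1),\ g'+\mathcal A_k(z)\big)$.
> 4. Return $\big(\frac12(u_1+z+u_2),\ \frac14(w_1+u_1+\frac z2+w_2)\big)$.

### 3.1 COMMUNICATION WITHOUT A COORDINATOR

**Schedules.** A *schedule* is a finite set of events, partially ordered by the timeline of each worker and by the messages delivered. It is fixed independently of the samples and of the method's random choices. Some events are *slots*, in which one oracle call is made, and $Z\ge1$ denotes their number. An event may use everything produced at the events that precede it. The output is formed at a final event that follows all others, like the final average in GASLoC.

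A method is *zero-respecting* if its query points and its output use only coordinates that are nonzero in some preceding oracle answer. GASLoC with SGD steps and NEST, started at $0$, both have this property.

**Leaderless execution.** Answer a request $G_k$ by averaging at least $b_k\ge\sigma^2/a_k^2$ samples. A *candidate of stage $j$* is a state of Algorithm 1 that has completed $j-1$ requests, together with an independent priority drawn uniformly from $[0,1]$. All workers start with the same candidate. At every event, a worker acts as follows.

1. It selects the known candidate of highest stage, breaking ties by priority.
2. If it knows enough samples for that candidate's pending request, it averages them, creates a candidate of the next stage with a fresh priority, and selects the new candidate.
3. If the event is a slot, it draws a sample for the pending request of the selected candidate, if there is one.

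The final event returns the output of its selected candidate if that candidate has finished, and $0$ otherwise. The first rule resembles the longest-chain rule of Nakamoto (2008). None of the rules uses the graph, the speeds or $n$.

### 3.2 CONVERGENCE OF NEST

The first result, proved in Appendix A, holds for all parameter values.

**Proposition 1.** *Algorithm 1 satisfies*

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\frac{4\Delta}{Tr}+\big(144S+8\omega(r)\big)r+12a_0.$$

Level $k$ runs $2^k$ times per phase, but its error enters $S$ with weight $4^{-k}$. Frequent requests can therefore use small batches.

**The plan.** Fix $\varepsilon>0$ and write $\mu=L_\varepsilon$. From now on assume $\varepsilon^2\le\mu\Delta$, which holds for all small $\varepsilon$. Define

$$T=\Big\lceil\frac{\mu\Delta}{\varepsilon^2}\Big\rceil,\qquad\ell=1+\Big\lfloor\log_4\frac{2L}\mu\Big\rfloor,$$

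$$a_k=\min\{a\ge\varepsilon:L_a\ge4^k\mu\},\qquad b_k=\max\big\{1,\lceil\sigma^2/a_k^2\rceil\big\}\qquad(k<\ell),$$

with $\min\emptyset=\infty$. Thus $a_0=\varepsilon$, and every finite $a_k$ satisfies $L_{a_k}=4^k\mu$ and $a_k\ge4^k\varepsilon$.

Define lists of levels by $\mathsf p_\ell=\emptyset$ and $\mathsf p_k=(\mathsf p_{k+1},k,\mathsf p_{k+1})$. A phase makes its requests in the order $(0,\mathsf p_0,0)$, with at most six requests per entry. For $\ell=3$ this list is $0,2,1,2,0,2,1,2,0$. Concatenating $T$ phases gives $J=T(2^\ell+1)$ entries. The *plan* $\mathcal P_\varepsilon$ repeats each entry $m=12\lceil\log_2((n+1)J^3)\rceil$ times in a row.

A schedule *hosts* a list $(k_1,k_2,\dots)$ if it has sets of slots $B_1,B_2,\dots$ such that $|B_j|\ge b_{k_j}$ and every slot of $B_j$ strictly precedes every slot of $B_{j+1}$.

**Proposition 2 (main result).** *For every modulus $\omega$ and every schedule, the following hold.*

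*(i) If the schedule hosts $\mathcal P_\varepsilon$, then leaderless NEST, tuned from $(L,\omega,\Delta,\sigma,\varepsilon)$ alone, satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\ell\,\varepsilon^2.$$

*(ii) Otherwise, there are an objective and an oracle with parameters $(L,\omega,\Delta,\sigma)$ on which every zero-respecting method, even one that knows the schedule, has*
$$\|\nabla f(\hat x)\|\ge\frac{c\,\varepsilon}{\ell m\log(2\ell Z)}$$
*with probability at least $1/2$.*

Appendices B and C prove the two parts.

## 4 RATES FOR SPECIFIC NETWORKS

In this section, each round consists of $H_i\ge1$ sequential oracle calls at worker $i$, followed by one exchange with its current neighbors. The upper bounds let one worker hold the state of NEST, so that each message contains a single vector and a few scalars. The proofs are in Appendix D.

### 4.1 The Communication Schemes of GASLoC

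Let $H=\max_iH_i$ and $N=\sum_iH_i$. On a fixed connected graph, let $\varrho$ be the diameter. It is at most $\lceil\sqrt\chi\ln(2n)\rceil$ when the nonzero Laplacian eigenvalues lie in $[1/\chi,1]$. For a fresh uniform matching (1-Peer) or cycle (2-Peer) in each round, let $\varrho=\lceil\log_2(8n^4)\rceil$.

**Proposition 3.** *Put $a_*=\max\{\varepsilon,\sigma/\sqrt{\varrho H}\}$ and $\delta=L_{a_*}$. NEST achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ within*

$$C\,\frac\Delta{\varepsilon^2}\Big(\varrho\sqrt{\mu\delta}+\frac{\sqrt{\mu L}}H+\frac{\mu\sigma^2}{N\varepsilon^2}\Big)\tag{5}$$

*rounds.*

Taking $\omega\equiv L$ shows that (5) is never worse than (1), apart from a factor $\log n$ in the network term. The bound behind (1) also omits a disagreement term and is false as stated (Appendix E).

With an $M$-Lipschitz Hessian and $\varrho H\le\sigma^2/\varepsilon^2$, the bound (5) is at most a constant times

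$$\Delta\Big(\frac{\varrho^{7/8}\sqrt M\,\sigma^{1/4}}{H^{1/8}\varepsilon^{7/4}}+\frac{M^{1/4}\sqrt L}{H\varepsilon^{7/4}}+\frac{\sqrt M\,\sigma^2}{N\varepsilon^{7/2}}\Big).$$

### 4.2 Every Fixed Graph

The time that worker $i$ needs to collect $b$ samples is of order

$$\tau_i(b)=\min\Big\{t\ge\frac1{H_i}:\ t\sum_{j:\,\mathrm{dist}(i,j)\le t}H_j\ge b\Big\}.$$

Define

$$\mathcal R(\varepsilon)=\frac{\Delta\sqrt{L_\varepsilon}}{\varepsilon^2}\ \min_i\ \max\Big\{\frac{\sqrt L}{H_i},\ \sup_{a\ge\varepsilon}\sqrt{L_a}\ \tau_i\Big(\frac{\sigma^2}{a^2}\Big)\Big\}.\tag{6}$$

**Proposition 4.** *On every fixed graph, NEST achieves $\mathbb E\|\nabla f(\hat x)\|^2\le C\ell\varepsilon^2$ within $\lceil C\ell\,\mathcal R(\varepsilon)\rceil$ rounds. With fewer than $c\,\mathcal R(\varepsilon)$ rounds, the conclusion of Proposition 2(ii) holds.*

For $\theta\ge1$ we have $\tau_i(\theta b)\le\theta\tau_i(b)$, and hence $\mathcal R(\varepsilon/\theta)\le\theta^4\mathcal R(\varepsilon)$. So (6) is the round complexity up to logarithmic factors. In the examples below, $L=M=\sigma=\Delta=1$.

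**Tori.** Take a torus of fixed dimension $D$ with at least $\varepsilon^{-2}$ workers and $H_i=1$. Then $\tau_i(b)\asymp b^{1/(D+1)}$ for $1\le b\le\varepsilon^{-2}$, which gives Table 1. Its second row minimizes $(\varepsilon^{-7/4}+\varepsilon^{-7/2}/b)\,\tau_i(b)$ over the batch size $b$.

Table 1: **Exponent of $1/\varepsilon$ in the number of rounds.**

| Method | Ring | Dimension $D$ |
|---|---|---|
| Bound (1) at the best network size; Tyurin & Richtárik (2024) | $3$ | $2+\frac2{D+1}$ |
| Patitucci et al. (2025) with minibatches | $21/8$ | $\frac74+\frac7{4(D+1)}$ |
| **NEST, with matching lower bound** | $\mathbf{5/2}$ | $\max\{\frac74,\frac32+\frac2{D+1}\}$ |

From dimension seven on, noise costs only logarithmic factors. Intermediate neighborhoods matter here: Proposition 3 uses only single-worker and network-wide batches, and on the best arc of the ring it gives the exponent $77/30>5/2$.

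**Heterogeneous workers.** The order of the minimum and the supremum in (6) also matters. Take a clique of $\varepsilon^{-2}$ workers with $H_i=1$, and one fast worker with $H_i=1/\varepsilon$. If the fast worker belongs to the clique, then $\mathcal R\asymp\varepsilon^{-13/8}$. If it is attached through a path of $1/\varepsilon$ unit-speed workers, then $\mathcal R\asymp\varepsilon^{-7/4}$. Yet for every $b\le\varepsilon^{-2}$, the best collection time $\min_i\tau_i(b)$ has the same order in both networks.

## 5 CONCLUSION

Up to logarithmic factors, the accuracy that a network can reach is decided by whether it can collect one nested sequence of batches. NEST attains this accuracy without knowing the network.

The polynomial gains require regularity of the Hessian, and they concern NEST rather than the GASLoC update. The lower bound covers zero-respecting methods with bounded-variance oracles, and does not impose smoothness on the sampled losses. Proposition 2 places no limit on message size; see Tyurin (2026) for bandwidth constraints. We have not tested the method on language models.

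## A PROOF OF PROPOSITION 1

The definitions give

$$3\cdot4^{-k}\lambda_k\le\kappa_k\le3S,\qquad\kappa_{k+1}\ge\tfrac34\kappa_k,\qquad\frac1{\eta_k}-\frac1{\eta_{k+1}}=6\kappa_k,\qquad\frac1{\eta_0}\le72S.\tag{7}$$

**Paths and regret.** Fix a phase starting at $x$, and write $A=A_x$. To each call at level $k$ we attach a piecewise linear path $\psi:[0,2^{-k}]\to\mathbb R^d$. At level $\ell$, it is $\psi(t)=tz$. At level $k<\ell$, if the two inner calls have paths $\psi_1$ and $\psi_2$, then

$$\psi(t)=\psi_1(t),\qquad\psi(h+t)=hu_1+tz+\psi_2(t)\qquad(0\le t\le h).$$

By induction, $\psi(0)=0$, $\|p+\dot\psi\|\le r$, and the call returns $u=2^k\psi(2^{-k})$ and $w=4^k\int\psi$. Put $U^2=2^k\int\|\dot\psi\|^2$, so that $\|u\|,\|w\|\le U$. Define

$$\mathrm{Reg}(v)=\int_0^{2^{-k}}\big\langle g+tg'+A\psi(t),\ p+\dot\psi(t)-v\big\rangle\,dt.$$

For a probe of a vector $z$ at level $k$, put $e=\mathcal A_k(z)-Az$, $h=2^{-k-1}$, and

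$$W=\frac{\kappa_k}8\|z\|^2,\qquad Y=\min\Big\{\frac{27h^4\|e\|^2}{4\kappa_k},\ 2rh^2\|e\|\Big\}.$$

Conditionally on the past, (4) and (7) give $\mathbb E\|h^2e\|^2\le\kappa_k^2\|z\|^2/144$. Therefore

$$\mathbb E[Y\mid\text{past}]\le W/2,\qquad\mathbb E[Y^2\mid\text{past}]\le Sr^2W.\tag{8}$$

**One phase.** For the outermost call,

$$\mathrm{Reg}(v)=\langle g_t,u\rangle+\tfrac12\langle u,Au\rangle-\langle g_t+Aw,v\rangle.$$

Apply Lemma 1 below, with $v$ of norm $r$ opposite to $g_t+Aw$. This gives

$$\langle g_t,u\rangle+\tfrac12\langle u,Au\rangle+r\|g_t+Aw\|\le36Sr^2+\sum(Y-W).$$

Let $\zeta_t=g_t-\nabla f(x_t)$. Since $\|u\|,\|w\|\le r$, condition (2) yields

$$f(x_{t+1})-f(x_t)+r\|\nabla f(y_t)\|\le\big(36S+2\omega(r)\big)r^2+2r\|\zeta_t\|+\sum(Y-W).$$

**Summing the phases.** Let $\mathcal M=\sum(Y-\mathbb E[Y\mid\text{past}])$, summed over all probes of the run. By (8),

$$r\sum_t\|\nabla f(y_t)\|+\frac12\sum W\le\Xi+\mathcal M,\tag{9}$$

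where $\Xi=\Delta+T(36S+2\omega(r))r^2+2r\sum_t\|\zeta_t\|$. The $L^2$ norm of $\Xi$ is at most

$$\Theta=\Delta+T\big(36S+2\omega(r)\big)r^2+2Tra_0.$$

Taking expectations in (9) gives $\mathbb E\sum W\le2\Theta$. Martingale increments are orthogonal, so (8) gives $\mathbb E\mathcal M^2\le2Sr^2\Theta\le\Theta^2$. By (9) again, $T^{-1}\sum_t\|\nabla f(y_t)\|$ has $L^2$ norm at most $2\Theta/(Tr)$.

**The output.** The selected index $\hat t$ satisfies $\|\hat g_{\hat t}\|\le\frac2T\sum_t\|\hat g_t\|$. Given the run, no index is selected with probability above $2/T$, so $\mathbb E\|\hat g_{\hat t}-\nabla f(\hat x)\|^2\le2a_0^2$. Hence

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le2\Big(\frac{2\Theta}{Tr}+a_0\Big)+\sqrt2\,a_0,$$

which implies the claim. □

**Lemma 1 (Nested regret).** *For every call at level $k$, every realization of the probes and every $\|v\|\le r$,*

$$\mathrm{Reg}(v)+\kappa_kU^2\le\frac{\|v-p\|^2}{2\eta_k}+\sum(Y-W),$$

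*where the sum runs over all probes made during the call.*

*Proof.* Put $p'=p+z$ and $V=\|v-p'\|$. Whenever $p'=\Pi(p-\eta_kI)$, optimality of the projection gives

$$\langle I,p'-v\rangle\le\frac{\|v-p\|^2-V^2-\|z\|^2}{2\eta_k}.\tag{10}$$

At level $\ell$, take $I=hg+\frac{h^2}2g'$. Then $U=\|z\|$ and $\mathrm{Reg}(v)=\langle I+\frac{h^2}2Az,\,p'-v\rangle$. The negative terms in (10) equal $-3\kappa_\ell(V^2+\|z\|^2)$. Since $h^2L\le\kappa_\ell/3$, they absorb both $\frac{h^2}2L\|z\|V$ and $\kappa_\ell U^2$.

Now let $k<\ell$, and let $e_1,e_2,e_3$ be the errors of the probes of $w_1,u_1,z$. Write $\mathrm{Reg}_j$ and $U_j$ for the quantities of the two inner calls. Splitting the integral at $h$ gives

$$\mathrm{Reg}(v)=\mathrm{Reg}_1(p')+\langle I-h^2e_1,p'-v\rangle+\mathrm{Reg}_2(v)-\int_0^h\langle he_2+te_3,\ p'+\dot\psi_2-v\rangle\,dt.$$

The terms containing errors sum to at most $h^2X\sum_j\|e_j\|$, where $X=\min\{2r,V+U_2\}$. Young's inequality gives $U^2\le\frac12U_1^2+\frac58U_2^2+\frac52\|z\|^2$.

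Let $\Sigma'$ be the sum of $Y-W$ over the inner calls. The induction hypothesis is pathwise, so it applies to the comparator $p'$. Together with (7) and (10), it gives

$$\mathrm{Reg}(v)+\kappa_kU^2\le\frac{\|v-p\|^2}{2\eta_k}+\Sigma'+h^2X\sum_{j=1}^3\|e_j\|-\kappa_k\Big(\frac{U_1^2}4+\frac{\|z\|^2}2\Big)-\kappa_k\Big(3V^2+\frac{U_2^2}8\Big).$$

The first subtracted term is at least the sum of $W$ over the three probes. By Cauchy–Schwarz, the second is at least $\kappa_kX^2/9$. Finally, each probe satisfies $h^2X\|e_j\|-\kappa_kX^2/27\le Y$, because $0\le X\le2r$. □

## B PROOF OF PROPOSITION 2(i)

**Accuracy.** Use the parameters of the plan and $r=\varepsilon/(\mu\sqrt\ell)$. Replace each infinite $a_k$ by $\max\{\sigma,\varepsilon\}$, for which one sample suffices. Then $L_{a_k}\le4^k\mu$ for all $k<\ell$, so $S\le3\ell\mu$. Also $r\le s_\varepsilon$, so $\omega(r)\le\mu$. Proposition 1 therefore gives the bound $C\ell\varepsilon^2$ for a completed run.

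The selection rules depend on the schedule and the priorities, but not on the values of the samples. Conditionally on the priorities, the ancestors of a finished candidate thus form a run of Algorithm 1 with fresh independent samples. It remains to bound the probability of not finishing.

**Progress.** Let $q=m/12$. Each entry of a phase accounts for at most six requests. We can therefore assign to request $j$ its own $2q$ consecutive hosting sets $B_1,\dots,B_{2q}$, each large enough to answer it.

Let $C_i$ be the set of stage-$j$ candidates created at or before some slot of $B_i$. These sets are nested. They have at most $n$ elements, because a worker creates at most one candidate per stage. They are determined by the priorities of earlier stages, because such a candidate is created only at an event with no candidate of stage $j$ or higher in its past.

List the elements of $C_{2q}$ in order of first appearance, breaking ties by worker index. Call an element a *record* if its priority exceeds all earlier ones. The $i$-th element is a record with probability $1/i$, independently of the others. The number $K_j$ of records thus satisfies

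$$\mathbb E\,2^{K_j}\le\prod_{i\le n}(1+1/i)=n+1.$$

So $K_j<q$ for all $j$, except with probability at most $6J(n+1)2^{-q}\le6/J^2$.

On this event, we show by induction on $j$ that some slot assigned to request $j$ reaches stage at least $j+1$. All these slots have stage at least $j$, by the induction hypothesis or, for $j=1$, by initialization. In particular $C_1\ne\emptyset$. Suppose they all have stage exactly $j$.

As $K_j<q$, the best element of $C_i$ changes at most $q-2$ times. So three consecutive sets $C_{i-1},C_i,C_{i+1}$ have the same best element. Every slot of $B_i$ or $B_{i+1}$ knows this candidate and no better one. All slots of $B_i$ therefore sample for it, and any slot of $B_{i+1}$ then advances it. This is a contradiction.

The final event thus holds a finished candidate, except with probability at most $6/J^2$. In the remaining case the output is $0$, and $\|\nabla f(0)\|^2\le2L\Delta\le4^\ell T\varepsilon^2\le J^2\varepsilon^2$. This adds at most $6\varepsilon^2$ to the expectation. □

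## C PROOF OF PROPOSITION 2(ii)

**The chain.** Put $q=\lceil\log_2(4\ell Z^2)\rceil$ and $P=(\ell+2)mq$. Build a path by replacing each entry $k$ of $\mathcal P_\varepsilon$ by $q$ edges of level $k$ and length $1/(P2^k)$. Each phase becomes a *segment* of total length $1$. Prepend one more segment, consisting of a single edge of length $1$.

Number the nodes $0,\dots,d$. Edge $j$ joins nodes $j-1$ and $j$ and has length $h_j$. The last node of each of the $T+1$ segments is *heavy* and has mass $w_j=1$. Every other node $j\ge1$ has mass $w_j=(h_j+h_{j+1})/2$. Within a segment, these other masses sum to at most $1$.

For a large universal constant $K$, set

$$\mu'=\frac\mu{K^2P^2},\qquad\gamma=\frac\varepsilon{3KP}.$$

For an edge $j$ of level $k$ with $a_k<\infty$, let

$$\phi_j(t)=c_j\tanh(t/c_j),\qquad c_j=\frac{a_k\sqrt{h_j}}{2\gamma}.$$

Here $c_j\ge1$, since $a_k\ge4^k\varepsilon$. For all other edges, let $\phi_j(t)=t$. In both cases $\phi_j$ is odd and increasing, and $\tanh t\le\phi_j(t)\le t$ for $t\ge0$.

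Fix a smooth function $\upsilon:\mathbb R\to[0,1]$ that vanishes at $0$ and on $[1,\infty)$, and equals $1$ on $(-\infty,-\frac14]\cup[\frac14,\frac34]$. With $y_0=1$ and $y_j=x_j/\sqrt{w_j}$, define

$$f_0(x)=\sum_{j=1}^d\int_0^{y_{j-1}-y_j}\phi_j(t/h_j)\,dt+\sum_{j\text{ heavy}}\int_{y_j}^\infty\upsilon(t)\,dt,\qquad f(x)=\frac{\gamma^2}{\mu'}f_0\Big(\frac{\mu'x}\gamma\Big).$$

**Initial gap.** We have $f_0\ge0$ and $f_0(0)\le T+\frac32\le3T$. Since $T\le2\mu\Delta/\varepsilon^2$, the gap of $f$ is at most $3T\varepsilon^2/(9\mu)\le\Delta$.

**Smoothness and modulus.** Let $v_j$ be the gradient of $x\mapsto y_{j-1}-y_j$, so that $\|v_j\|^2\le4/h_j$. A nonlinear edge of level $k$ contributes to $\nabla^2f(x)$ the matrix

$$\frac{\mu'v_jv_j^\top}{h_j}\,\mathrm{sech}^2\Big(\frac{\mu'\langle v_j,x\rangle}{\gamma h_jc_j}\Big).$$

The prefactor has norm at most $4\mu'/h_j^2=4K^{-2}L_{a_k}$. The argument of $\mathrm{sech}^2$ is Lipschitz in $x$ with constant $4\mu'/(h_j^2a_k)\le1/s_{a_k}$. By (3), this matrix changes by at most $4K^{-2}\omega(t)$ over a distance $t$.

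A linear edge contributes a constant matrix of norm at most $8K^{-2}L$. The heavy nodes contribute a diagonal matrix of norm at most $C\mu'$. Because $\gamma/\mu'\ge s_\varepsilon$, that matrix changes by at most $C\mu'\min\{1,t/s_\varepsilon\}\le CK^{-2}\omega(t)$.

Edges of the same parity act on disjoint coordinates. Hence $\|\nabla^2f\|\le CK^{-2}L$, and $\nabla^2f$ changes by at most $CK^{-2}\omega(t)$ over a distance $t$. For $K$ large, $f$ is $L$-smooth and satisfies (2) with $A_x=\nabla^2f(x)$.

**The oracle.** Let the last nonzero coordinate of $x$ have index $j-1<d$, with $j=1$ if $x=0$. Then $\partial_if(x)=0$ for all $i>j$. If edge $j$ has level $k$, the oracle returns $\nabla f(x)$ with coordinate $j$ multiplied by $b_k\mathbf 1\{\xi\le1/b_k\}$, where $\xi$ is uniform on $[0,1]$. In all other cases it returns $\nabla f(x)$.

This oracle is unbiased, and it is exact when $a_k=\infty$. Otherwise $|\partial_jf(x)|\le\gamma c_j\sqrt{2/h_j}\le a_k$, so its variance is at most $a_k^2(b_k-1)\le\sigma^2$.

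**Reaching the last coordinate requires hosting.** Attach an independent seed $\xi$ to each slot, and call the slot *$k$-lucky* if $\xi\le1/b_k$. An *interval* is a set of slots of the form $\{Q:Q'\preceq Q\preceq Q''\}$. A fixed interval with fewer than $b_k$ slots contains $q$ slots that are $k$-lucky with probability at most $1/q!$. There are at most $Z^2$ intervals, and $q!\ge2\ell Z^2$. So with probability at least $1/2$, this happens for no interval and no level. We work on that event.

Suppose the point used at some event has a nonzero coordinate of index at least $j$. Take a minimal preceding slot whose answer has such a coordinate. The method is zero-respecting, so the query point of this slot is supported on the first $j-1$ coordinates. By the form of the oracle, its last nonzero index is exactly $j-1$, and the slot is $k$-lucky if edge $j$ has level $k$.

If $\hat x_d\ne0$, repeating this argument gives slots $Q_1\prec\dots\prec Q_d$, one for each edge. For each entry $k$ of the plan, consider the interval spanned by its $q$ slots. It contains $q$ slots that are $k$-lucky, so it has at least $b_k$ slots. Successive intervals are strictly ordered. The schedule then hosts $\mathcal P_\varepsilon$, contrary to the hypothesis.

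Therefore $\hat x_d=0$, and Lemma 2 gives $\|\nabla f(\hat x)\|\ge\gamma/100$. Since $P\le C\ell m\log(2\ell Z)$, the claim follows. □

**Lemma 2 (Gradient of an unfinished chain).** *If $x_d=0$, then $\|\nabla f_0(x)\|>1/100$.*

*Proof.* Suppose that $\theta=\|\nabla f_0(x)\|\le0.01$. Define the *flux* $\Phi_j=\phi_j((y_{j-1}-y_j)/h_j)$, with $\Phi_{d+1}=0$. Then

$$\sqrt{w_j}\,\partial_jf_0(x)=\Phi_{j+1}-\Phi_j-\upsilon(y_j)\mathbf 1\{j\text{ heavy}\}.$$

By Cauchy–Schwarz, any two fluxes in one segment differ by at most $\theta$.

Let $z_t$ be the value of $y$ at the $t$-th heavy node, so that $z_{T+1}=0$, and put $z_0=1$. Let $F_t$ be the last flux of segment $t$, with $F_{T+2}=0$. The equation at the heavy nodes gives

$$F_{t+1}\ge F_t+\upsilon(z_t)-2\theta\qquad(1\le t\le T+1).\tag{11}$$

The drop $D_t=z_{t-1}-z_t$ is a weighted average of the slopes $(y_{j-1}-y_j)/h_j$ in segment $t$. Consequently,

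$$D_t\ge0\Rightarrow F_t\ge\tanh D_t-\theta,\qquad D_t\le0\Rightarrow F_t\le\theta,\qquad F_t>\theta\Rightarrow D_t\ge F_t-\theta.\tag{12}$$

An index $t$ that minimizes $z_t$ is at least $1$, and there $F_t\ge-\theta$ and $F_{t+1}\le\theta$. By (11), $\upsilon(z_t)\le4\theta<1$. So all $z_t$ exceed $-\frac14$.

Now let $t$ be the first index with $z_t\le\frac34$. Either $z_t\ge\frac14$, in which case $\upsilon(z_t)=1$ and $D_t>0$, or else $D_t>\frac12$. In both cases (11) and (12) give $F_{t+1}\ge0.43$. Applying (11) twice more gives $F_{t+2}\ge0.41$ and $F_{t+3}\ge0.39$. Each of these indices is at most $T+1$, since $F_{T+2}=0$. By (12),

$$z_{t+3}\le0.75-(0.42+0.40+0.38)<-\tfrac14,$$

which is a contradiction. □

## D PROOFS OF PROPOSITIONS 3 AND 4

### D.1 Proof of Proposition 3

A fastest worker runs Algorithm 1. It can answer a request of accuracy $a$ alone in $(1+\sigma^2/a^2)/H$ rounds. By Lemma 3 below, it can also answer it with the network in $C(\varrho+\sigma^2/(Na^2))$ rounds.

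Keep $T$ and $\ell$ from the plan, take $r=\varepsilon/\mu$, and let $k_*=1+\lfloor\log_4(\delta/\mu)\rfloor\le\ell$. Choose the accuracies as follows.

- For $k<k_*$, use the network with $a_k=2^k\varepsilon$.
- For $k_*\le k<\ell$, work alone with $a_k=2^{k-k_*}a_*$.

By (3), $4^{-k}L_{a_k}$ is at most $2^{-k}\mu$ in the first range and at most $2^{k_*-k}\mu$ in the second. Thus $S\le9\mu$, and Proposition 1 gives a root mean squared gradient norm of at most $C\varepsilon$. The number of rounds per phase is at most a constant times

$$\sum_{k<k_*}2^k\Big(\varrho+\frac{4^{-k}\sigma^2}{N\varepsilon^2}\Big)+\sum_{k_*\le k<\ell}2^k\Big(\frac1H+4^{k_*-k}\varrho\Big)\le C\Big(\varrho\sqrt{\frac\delta\mu}+\frac{\sigma^2}{N\varepsilon^2}+\frac1H\sqrt{\frac L\mu}\Big).$$

Multiply by $T\le2\mu\Delta/\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/C$ preserves the condition $\varepsilon^2\le\mu\Delta$ by (3), and increases the bound by at most a constant factor. □

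The diameter bound in Section 4.1 is the standard one of Chung et al. (1994). A rescaled Chebyshev polynomial of degree $k=\lceil\sqrt\chi\ln(2n)\rceil$ equals $1$ at $0$, and has absolute value at most $2e^{-2k/\sqrt\chi}<1/n$ on $[1/\chi,1]$. Applied to the Laplacian, it gives a matrix with positive entries, so all distances are at most $k$.

**Lemma 3 (Network requests).** *For any integer $K\ge1$, a fastest worker can estimate $\nabla f$ at a point of its choice, with mean squared error at most $8\sigma^2/(KN)$, in $2\varrho+K+1$ rounds.*

*Proof.* Wait for the next exchange. On a fixed graph, broadcast the point along a shortest-path tree, sample for $K$ rounds, and sum along the tree.

For random peers we use ratio gossip (Kempe et al., 2003). Let $\Lambda$ be the Laplacian of the random matching with edge weights $\frac12$, or of the random cycle with edge weights $\frac14$. Let $\pi=I-\mathbf 1\mathbf 1^\top/n$. Then $0\preceq\Lambda\preceq I$. Symmetry and $\operatorname{tr}\Lambda=n/2$ give $\mathbb E\Lambda=\frac n{2(n-1)}\pi$, as in Proposition 1 of Cagnasso et al. (2026). Hence $\mathbb E\|\pi(I-\Lambda)v\|^2\le\frac12\|\pi v\|^2$.

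A product $\Omega$ of $\varrho$ independent matrices $I-\Lambda$ thus satisfies $\mathbb E\|\Omega-\mathbf 1\mathbf 1^\top/n\|_F^2\le n2^{-\varrho}$. Call it *good* if all its entries lie in $[\frac1{2n},\frac3{2n}]$. By Markov's inequality, it is good except with probability at most $1/(2n)$.

The fastest worker $i$ floods the point for $\varrho$ rounds. Each informed worker with $H_j\ge N/(2n)$ then draws $n_j=KH_j$ samples, and the others set $n_j=0$. The workers gossip their sums and counts for $\varrho$ rounds, and worker $i$ takes the ratio. Its denominator is positive, since $\Omega_{ii}n_i>0$. Given the graphs, the ratio is unbiased, with variance at most

$$\sigma^2\sum_j\Omega_{ij}^2n_j\Big/\Big(\sum_j\Omega_{ij}n_j\Big)^2.$$

If the products for both periods are good, every worker is informed and $\sum_jn_j\ge KN/2$. The variance is then at most $6\sigma^2/(KN)$. In every case the ratio is a convex combination of sample means, each of variance at most $2n\sigma^2/(KN)$. The bad case has probability at most $1/n$, which gives the claim. □

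### D.2 Proof of Proposition 4

Put $\Gamma=\min_i\max_{k<\ell}2^k\tau_i(b_k)$. We first check that $T\Gamma\asymp\mathcal R(\varepsilon)$. If $a_k$ is finite, then $2^k\tau_i(b_k)\le2\sqrt{L_{a_k}/\mu}\,\tau_i(\sigma^2/a_k^2)$. If not, then $2^k\tau_i(b_k)\le\sqrt{2L/\mu}/H_i$. Conversely, for $a\ge\varepsilon$ the level $k=\lfloor\log_4(L_a/\mu)\rfloor<\ell$ satisfies $a_k\le a$ and $\sqrt{L_a/\mu}\le2^{k+1}$. Finally, $\sqrt{L/\mu}/H_i\le2^\ell\tau_i(b_{\ell-1})$.

**Upper bound.** Let a worker $i$ attaining $\Gamma$ run Algorithm 1 with the parameters of Appendix B. Consider a request of level $k$, and put $t=\tau_i(b_k)$. If $t<1$, the worker answers it alone in time at most $t$. Otherwise it waits for the next exchange, broadcasts to distance $\lfloor t\rfloor$, lets those workers sample for $\lceil t\rceil$ rounds, and sums along a tree. This takes at most $5t$ rounds. A phase therefore takes at most $C\ell\Gamma$ rounds.

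**Lower bound.** Suppose that $R$ rounds host $\mathcal P_\varepsilon$. Keep one hosting set from each group of $m$ repetitions. Let slot $h$ of worker $j$ in round $t\in\{0,\dots,R-1\}$ occupy the time interval $[2t+(h-1)/H_j,\ 2t+h/H_j]$. On this clock, two comparable slots are separated by at least the graph distance between their workers.

Some phase spans time at most $\theta=2R/T$. Inside it, repeatedly choose the shorter of the two copies of $\mathsf p_{k+1}$ in $\mathsf p_k$. This gives nested copies of $\mathsf p_0,\dots,\mathsf p_{\ell-1}$, where the copy of $\mathsf p_k$ spans time at most $2^{-k}\theta$. Let worker $i$ own a slot in the innermost copy. Then $2^{-k}\theta\ge1/H_i$ for all $k<\ell$.

All slots in the copy of $\mathsf p_k$ are comparable to one common slot of the enclosing copy, or of the phase if $k=0$. Their workers are therefore within distance $4\cdot2^{-k}\theta$ of $i$. This copy contains at least $b_k$ slots, and worker $j$ owns at most $2^{-k}\theta H_j$ of them. Hence $\tau_i(b_k)\le4\cdot2^{-k}\theta$ for every $k<\ell$, which gives $\Gamma\le8R/T$.

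So fewer than $T\Gamma/8$ rounds cannot host the plan, and Proposition 2(ii) applies. □

## E THE MISSING TERM IN THE GASLoC BOUND

Consider Proposition 2 of Cagnasso et al. (2026) as stated in their Section 3.2, in their notation. Take $d=1$, $f'(x)=\frac34x+\frac14|x|$, and $F(x;\xi)=f(x)+\xi x$ with $\xi$ uniform on $\{\pm1\}$. Start at the minimizer $0$, with $H_i=1$, 1-Peer communication, $\alpha=\frac12$ and $\eta\beta=a=\frac1{30}$. Here $L=\sigma=1$ and $\rho<2.4$, so the hypotheses hold for all $\beta\le\frac18$. The asserted bound is $2a/n+60\beta^2$.

If worker $i$ is matched with $i'$ in the first round, then $x_1^i=-a(\frac34\xi_i+\frac14\xi_{i'})$. Thus $\mathbb Ex_1^i=0$ and $\mathbb E|x_1^i|=\frac34a$, which gives $\mathbb E\bar x_2=-\frac3{16}a^2$. Since $|f'(x)|\ge|x|/2$,

$$\frac13\sum_{t=0}^2\mathbb E\,f'(\bar x_t)^2\ge\frac13\Big(\frac{3a^2}{32}\Big)^2.$$

The right side depends on neither $n$ nor $\beta$, so the asserted bound fails for large $n$ and small $\beta$. The gap in its proof is in the consensus step, which uses the noiseless local update in place of the stochastic one. None of our proofs relies on that bound.
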